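\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\cT{\mathcal T}
\newcommand\cA{\mathcal A}
\newcommand\cK{\mathcal K}
\newcommand\Ind{\mathbf 1}
\newcommand\dd{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
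\allowdisplaybreaks

\begin{document}

\title{Large negative moments of subcritical Gaussian multiplicative chaos on regular planar fractals, and harmonic measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be the total mass of the multiplicative chaos of a planar Dirichlet Gaussian free field, with parameter $\gamma$ and a base measure $\sigma$ of compact support $E$. When $\sigma$ is doubling and has dimension larger than $\gamma^2/2$ uniformly over locations and scales, we determine $\log\E[Z^{-s}]$ up to $O(s)$ and $\log\PP(Z\le e^{-t})$ up to $O(t)$. The quadratic capacity term is followed by a term governed by the harmonic measure of $E$. If $\sigma$ is $\alpha$-Ahlfors regular, the coefficient of $s\log s$ is $\alpha+\gamma^2/2-1$ whenever $E$ is connected, and it is $(\alpha+\gamma^2/2)/\delta-1$ whenever harmonic measure has exact dimension $\delta$. The expansions also hold, with errors $o(s\log s)$ and $o(t\log t)$, if $E$ is uniformly perfect and $\sigma(B(x,r))=r^{\alpha+o(1)}$ uniformly on $E$ with $\alpha>\gamma^2/2$. This covers the occupation measure of a Brownian path. In both settings, the normalized chaos conditioned to have small mass converges to harmonic measure.

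\paragraph{MSC2020 subject classifications:} 60G57; 60G15; 60F10; 30C85.
\end{abstract}

\section{Introduction}

The object of this paper is the partition function of the planar Gaussian free field (GFF) on a compact set, which may be a fractal. Here is the model. Let $D\subset\CC$ be a bounded simply connected domain, and let $G$ be its Dirichlet Green function, normalized by $G(x,y)\sim-\log|x-y|$ near the diagonal. The GFF is the centered Gaussian field $X$ with covariance $G$. Let $\sigma$ be a finite nonzero measure with compact support $E\subset D$, and let $\gamma>0$ be the inverse temperature. With $X_\varepsilon$ denoting circle averages, the Gaussian multiplicative chaos (GMC) and the partition function are
\[
M(\mathrm dx)=\lim_{\varepsilon\to0}e^{\gamma X_\varepsilon(x)-\frac{\gamma^2}{2}\E[X_\varepsilon(x)^2]}\sigma(\mathrm dx),\qquad Z=M(E).
\]

For the continuous random energy model (CREM), a Gaussian process on the binary tree, Ho \cite{Ho} proved that each negative moment of the normalized partition function stays bounded throughout the high temperature regime. The corresponding statement for $Z$ is due to Garban, Holden, Sep\'ulveda and Sun \cite{GHSS}. These theorems concern a fixed order $s$. To know the left tail of the partition function, one needs the size of these moments as $s\to\infty$. We compute it here for $Z$. The answer involves a feature that a regular tree does not have: the harmonic measure of $E$, which is often singular with respect to $\sigma$.

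\subsection{Main results}

We write $B(x,r)$ for the open disc. The set $E$ is \emph{uniformly perfect} if it has at least two points and there is $c>0$ such that $E$ meets $\{y: cr\le|y-x|\le r\}$ for all $x\in E$ and $0<r<\diam E$. Every connected compact set with at least two points is uniformly perfect.

\begin{assumption}\label{ass}
There is $\alpha>\gamma^2/2$ such that \emph{one} of the following holds.
\begin{enumerate}[label=(\roman*)]
\item There are $A,\alpha'<\infty$ such that for all $x\in E$ and $0<r\le R\le\diam D$,
\[
A^{-1}(r/R)^{\alpha'}\le\frac{\sigma(B(x,r))}{\sigma(B(x,R))}\le A\,(r/R)^{\alpha}.
\]
\item The set $E$ is uniformly perfect, and $\log\sigma(B(x,r))/\log r\to\alpha$ as $r\to0$, uniformly in $x\in E$.
\end{enumerate}
\end{assumption}

\begin{remark}
The inequality $\gamma^2<2\alpha$ is the high temperature condition. Point (i) also forces $E$ to be uniformly perfect. It allows multifractal measures, and it holds if $\sigma$ is \emph{$\alpha$-Ahlfors regular}, that is, $\sigma(B(x,r))\asymp r^\alpha$ for $x\in E$ and $r\le\diam D$. Examples are area on a snowflake domain, and Hausdorff measure on the Koch curve or the four-corner Cantor set. Point (ii) is meant for random fractals.
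\end{remark}

Let $\mu$ be the probability measure on $E$ that minimizes the energy $G(\mu,\mu)=\iint G\dd\mu\dd\mu$. This is the Green equilibrium measure, or the harmonic measure of $E$ seen from $\partial D$. Set
\[
I=G(\mu,\mu),\qquad U=\int G(\cdot,y)\,\mu(\mathrm dy),\qquad v=I-U.
\]
Thus $1/I$ is the capacity of $E$ in $D$. For $s\ge2$ and $x\in\CC$, let
\[
r_s(x)=\sup\{r>0:\mu(B(x,r))\le1/s\}
\]
be the scale at which the harmonic measure around $x$ reaches $1/s$, and define
\begin{equation}\label{eq:Xi}
\Xi(s)=-\int\log\Big(s\,\sigma\big(B(x,r_s(x))\big)\,r_s(x)^{\gamma^2/2}\Big)\,\mu(\mathrm dx).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}(i), as $s,t\to\infty$,
\begin{align}
\log\E[Z^{-s}]&=\frac{\gamma^2I}{2}s^2+s\,\Xi(s)+O(s),\label{eq:moments}\\
-\log\PP(Z\le e^{-t})&=\frac{(t-\Xi(t))^2}{2\gamma^2I}+O(t).\label{eq:tail}
\end{align}
Under Assumption~\ref{ass}(ii), the same holds with errors $o(s\log s)$ and $o(t\log t)$.
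\end{theorem}

The next theorem shows that harmonic measure is also where the remaining mass goes.

\begin{theorem}\label{thm:cond}
Suppose Assumption~\ref{ass} holds. For every continuous $f:E\to\R$ and $\eta>0$, there is $c>0$ such that for all large $t$,
\[
\PP\Big(\Big|\frac1Z\int f\dd M-\int f\dd\mu\Big|\ge\eta\ \Big|\ Z\le e^{-t}\Big)\le e^{-ct}.
\]
\end{theorem}

To evaluate $\Xi$, let $(c_j)$ be the critical points of the harmonic function $v$ in $\{v>0\}$, listed with multiplicity, and put
\[
H(s)=\int\log\frac1{r_s}\dd\mu,\qquad W(t)=\sum_j\big(v(c_j)-t\big)_+ .
\]

\begin{theorem}\label{thm:entropy}
If $E$ is uniformly perfect, then $H(s)=\log s+W(1/s)+O(1)$ as $s\to\infty$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\sigma$ be $\alpha$-Ahlfors regular with $\alpha>\gamma^2/2$, and set $\zeta=\alpha+\gamma^2/2$. Then
\begin{equation}\label{eq:widom}
\Xi(s)=(\zeta-1)\log s+\zeta\,W(1/s)+O(1).
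\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\Xi(s)-(\zeta-1)\log s$ is bounded below. It is bounded if and only if $\sum_jv(c_j)<\infty$. If $E$ is connected, then $W=0$.
\item If $\log\mu(B(x,r))/\log r\to\delta$ for $\mu$-almost every $x$, then $\Xi(s)=(\zeta/\delta-1)\log s+o(\log s)$.
\end{enumerate}
Under Assumption~\ref{ass}(ii), point (b) still holds, and \eqref{eq:widom} holds with error $o(\log s)$.
\end{corollary}

So the roughness of a connected set does not affect the correction. For area measure, the coefficient of $s\log s$ is $1+\gamma^2/2$ on a snowflake domain, as it is on a disc. Disconnectedness can change the coefficient, as the following example shows.

\begin{remark}[Julia sets]
Let $E$ be the Julia set of $z^2+c$, with $c$ outside the Mandelbrot set. Its Hausdorff measure $\sigma$ in dimension $\alpha=\dim E$ is Ahlfors regular \cite{Sul}. Let $g$ be the Green function of $\CC\setminus E$ with pole at infinity, and take $D=\{g<R\}$ with $R>g(0)$. Then $v=g$ and $I=R$. The critical points are the iterated preimages of $0$, and $2^n$ of them lie at height $2^{-n}g(0)$. Hence $W(1/s)=\sum_{n\ge0}(g(0)-2^n/s)_+$, and for $\gamma^2<2\alpha$,
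\[
\log\E[Z^{-s}]=\frac{\gamma^2R}{2}s^2+\Big[\Big(\alpha+\frac{\gamma^2}2\Big)\Big(1+\frac{g(0)}{\log2}\Big)-1\Big]s\log s+O(s).
\]
This agrees with (b) and the known value $\delta=\log2/(\log2+g(0))$ \cite{Prz}.
\end{remark}

\begin{remark}[Liouville Brownian motion]
Let $\sigma$ be the occupation measure of a Brownian path, independent of $X$, run from the center to the boundary of a closed disc in $D$. Then $Z$ is the Wick normalized clock of Liouville Brownian motion \cite{GRV}. Almost surely, Assumption~\ref{ass}(ii) holds with $\alpha=2$ when $\gamma<2$. Indeed, the upper bound on $\sigma(B(x,r))$ follows from \cite{DPRZ}, and the lower bound from the H\"older continuity of the path. Thus, for almost every path,
\[
-\log\PP(Z\le e^{-t}\mid\sigma)=\frac{t^2-(2+\gamma^2)\,t\log t}{2\gamma^2I}+o(t\log t).
\]
\end{remark}

We do not identify the term of order $s$ in \eqref{eq:moments}, and we do not treat the critical temperature.

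\subsection{Related models}

We refer to \cite{Ho,GHSS} for the history of the finiteness of negative moments. A lognormal upper bound on the left tail of the Liouville area appears in Duplantier and Sheffield \cite[Lemma 4.5]{DS}. Nikula \cite{Nik} studied the same question for lognormal cascades. Talarczyk and Wi\'sniewolski \cite{TW} proved two-sided lognormal bounds for the exactly logarithmic kernel on a ball. The quadratic regime for Gaussian exponential functionals is also the subject of the recent preprint \cite{KM}. That a capacity governs the leading order is the familiar mechanism of entropic repulsion \cite{BDG}, and we claim no novelty for that term.

The published results beyond the leading order that we know of concern trees or smooth geometries. On the circle, Remy's proof of the Fyodorov--Bouchaud formula \cite{Rem} gives the factor $\Gamma(1+s\gamma^2/2)$, which matches Corollary~\ref{cor}(a) with $\alpha=1$. For fields with zero spatial average, small deviation bounds were obtained by Lacoin, Rhodes and Vargas \cite{LRV} and by Barashkov, Oikarinen and Wong \cite{BOW}. Hofstetter and Zeitouni \cite{HZ} treated a hierarchical version. At zero temperature, the analogue of our problem is the hard wall. It was analyzed on the tree by Fels, Hartung and Louidor \cite{FHL}. For the planar discrete GFF and a smooth bulk, Fels, Louidor and Wu \cite{FLW} found the order of the subleading term.

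On the side of potential theory, Makarov \cite{Mak} proved that harmonic measure has dimension one on every continuum. Jones and Wolff \cite{JW} proved that its dimension is at most one in general, and Carleson \cite{Car} that it is smaller than one on self-similar Cantor sets. Theorem~\ref{thm:entropy} is an averaged statement of this type, with a bounded error. The identity \eqref{eq:green} used in its proof is classical and is central to \cite{Car,JW}. The summability condition in Corollary~\ref{cor}(a) is the condition of Parreau and Widom, written for $v$.

\subsection{Proof strategy}

Under the weight $Z^{-s}$, the field is shifted by $-s\gamma U$, which produces the quadratic term. At a further cost $e^{-O(s)}$, one can suppress about $s$ Gaussian degrees of freedom. If the fluctuations above scale $r$ are suppressed near $x$, the Wick normalization leaves a mass $\sigma(B(x,r))r^{\gamma^2/2}$ in $B(x,r)$. Suppressing coarse scales is an idea already present in \cite{LRV,BOW,FHL}. The new point is that the right scale is $r_s(x)$. It can vary by powers of $s$ from place to place, and $\mu$ need not be doubling.

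For the upper bound, we cover $\supp\mu$ by discs of radius comparable to $r_s$ and apply the Markov property in smaller disjoint discs. Sweeping the local Gibbs measures to the boundaries of these discs gives a measure whose energy is at most $I+O(1/s)$, \emph{whatever} the local Gibbs measures are. For the lower bound, we pin $O(s)$ circle averages indexed by a tree of dyadic squares, and we equalize the local masses by a second shift of energy $O(s)$.

The upper bound needs a uniform local estimate. As in \cite{Ho}, we first show that the partition function is not small with a probability bounded below, and then improve this bound. For the improvement, we use Ehrhard's inequality in the manner of Paouris and Valettas \cite{PV}, instead of the bootstrap of \cite{BS,Ho}.

\paragraph{Outline.} Section~\ref{sec:init} contains the local estimate, and Section~\ref{sec:pot} the potential theory. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Theorems~\ref{thm:main} and~\ref{thm:cond} are proved in Section~\ref{sec:main}, and Theorem~\ref{thm:entropy} and Corollary~\ref{cor} in Section~\ref{sec:entropy}.

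\section{Initial estimate for the first negative moment}\label{sec:init}

This section proves the following bound. The polynomial dependence on $K$ is what allows us to treat Assumption~\ref{ass}(ii).

\begin{proposition}\label{prop:init}
Let $\alpha_0>\gamma^2/2$ and $K\ge2$. Suppose that $D$ is the unit disc, and that $\sigma$ is a probability measure carried by $B(0,1/2)$ with $\sigma(B(x,r))\le Kr^{\alpha_0}$ for all $x$ and $r$. Then $\E[Z^{-1}]\le K^C$, where $C=C(\alpha_0,\gamma)$.
\end{proposition}

\subsection{Standard facts}

We write $\nu(f)=\int f\dd\nu$, and $\Phi$ for the standard normal distribution function. We use three Gaussian inequalities.
\begin{itemize}
\item (Ehrhard \cite{Ehr}) If $F:\R^n\to\R$ is convex and $g$ is a standard Gaussian vector, then $y\mapsto\Phi^{-1}(\PP(F(g)\le y))$ is concave.
\item (\v Sid\'ak \cite{Sid}) A centered Gaussian vector $\xi$ satisfies $\PP(\forall j:|\xi_j|\le\varepsilon_j)\ge\prod_j\PP(|\xi_j|\le\varepsilon_j)$.
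\item (Anderson \cite{And}) If $\xi$ is a centered Gaussian vector and $\cK$ is symmetric and convex, then $\PP(\xi+b\in\cK)\le\PP(\xi\in\cK)$ for every vector $b$.
\end{itemize}

The Cameron--Martin space of $X$ is $H_0^1(D)$, with $\|f\|_\nabla^2=\frac1{2\pi}\int|\nabla f|^2$. If a signed measure $\nu$ has finite energy, then $X(\nu)$ has variance $G(\nu,\nu)$, and $G(\nu,\nu)^{1/2}$ is the norm of the functional $f\mapsto\nu(f)=\langle G\nu,f\rangle_\nabla$.

Suppose that $\sigma(B(x,r))\le Kr^{\alpha_0}$ for some $K<\infty$ and $\alpha_0>\gamma^2/2$. Then the limit defining $M$ exists in $L^1$, and it has the following properties \cite{Ber,BP}. Adding a continuous function $h$ to $X$ multiplies $M$ by $e^{\gamma h}$. For $F\ge0$, the Girsanov formula
\begin{equation}\label{eq:girsanov}
\E\Big[\int F(X,x)\,M(\mathrm dx)\Big]=\int\E\big[F(X+\gamma G(x,\cdot),x)\big]\,\sigma(\mathrm dx)
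\end{equation}
holds, and the shift on the right multiplies $M$ by $e^{\gamma^2G(x,\cdot)}$. Finally, let $(e_k)$ be an orthonormal basis of $H^1_0(D)$ made of continuous functions, with $e_1>0$, and let $g_k=\langle X,e_k\rangle_\nabla$. Then
\begin{equation}\label{eq:Zn}
Z_n:=\E[Z\mid g_1,\dots,g_n]=\int\exp\Big(\sum_{k\le n}\big(\gamma g_ke_k-\tfrac{\gamma^2}2e_k^2\big)\Big)\dd\sigma\longrightarrow Z\quad\text{a.s.}
\end{equation}
Note that $\log Z_n$ is a convex function of $(g_1,\dots,g_n)$. Its law has full support, because $e_1>0$.

\subsection{A positive moment estimate}

In the rest of this section, constants depend only on $\alpha_0$ and $\gamma$. Fix $q\in(0,1)$ such that $\gamma^2(1+q)<2\alpha_0$. The next estimate is standard, but we need its dependence on $K$.

\begin{lemma}\label{lem:positive}
In the setting of Proposition~\ref{prop:init}, $\E[Z^{1+q}]\le CK^q$.
\end{lemma}

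\begin{proof}
Let $x\in B(0,1/2)$, $\rho\le1/4$ and $B=B(x,\rho)$, and let $\xi$ be the average of $X$ on $\partial B$. Both $\Var\xi$ and $\Cov(\xi,X(y))$, for $y\in B$, equal $\log(1/\rho)+O(1)$. With $\lambda=\gamma(1-q)$, H\"older's inequality and \eqref{eq:girsanov} give
\begin{align*}
\E[M(B)^q]&\le\E[M(B)e^{-\lambda\xi}]^q\,\E[e^{q\gamma\xi}]^{1-q}\\
&\le C\big(\sigma(B)\rho^{\lambda\gamma-\lambda^2/2}\big)^q\rho^{-q^2(1-q)\gamma^2/2}
\le CK^q\rho^{q\alpha_0+q(1-q)\gamma^2/2}.
\end{align*}
By Jensen's inequality, the final bound also holds for $1/4<\rho\le1$. Now use \eqref{eq:girsanov}, the bound $G(x,y)\le\log(2/|x-y|)$ and the subadditivity of $u\mapsto u^q$:
\begin{align*}
\E[Z^{1+q}]&=\int\E\Big[\Big(\int e^{\gamma^2G(x,y)}M(\mathrm dy)\Big)^q\Big]\sigma(\mathrm dx)\\
&\le C\sum_{j\ge0}2^{jq\gamma^2}\sup_{|x|<1/2}\E[M(B(x,2^{-j}))^q]
\le CK^q\sum_{j\ge0}2^{jq(\gamma^2(1+q)/2-\alpha_0)}.
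\end{align*}
The series converges by the choice of $q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:init}}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
We have $\E[Z_n]=1$, and $\E[Z_n^{1+q}]\le CK^q$ by Lemma~\ref{lem:positive}. Since
\[
\tfrac12\le\E[Z_n\Ind_{Z_n>1/2}]\le\E[Z_n^{1+q}]^{\frac1{1+q}}\,\PP(Z_n>1/2)^{\frac q{1+q}},
\]
we get $\PP(Z_n>1/2)\ge c/K$. Let $\Theta(y)=\Phi^{-1}(\PP(\log Z_n\le y))$. For $b=C_1\sqrt{\log K}$ with $C_1$ large, we have $b\ge1$ and $\Theta(-\log2)\le b$.

Set $y_1=-\log(1-\Phi(2b))$, so that $0<y_1\le Cb^2$. Markov's inequality gives $\PP(\log Z_n>y_1)\le e^{-y_1}$, that is, $\Theta(y_1)\ge2b$. By Ehrhard's inequality $\Theta$ is concave, and therefore
\[
\Theta(-\log2-y)\le b-\frac{y}{C_2b}\qquad\text{for all }y\ge0.
\]
Equivalently, $\PP(-\log(2Z_n)\ge y)\le\PP(C_2b(b+g_1)\ge y)$ for $y\ge0$. Hence
\[
\E[Z_n^{-1}]\le2+2\,\E[e^{C_2b(b+g_1)}]\le e^{Cb^2}\le K^{C'}.
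\]
We conclude by Fatou's lemma.
\end{proof}

\section{Two lemmas on harmonic measure}\label{sec:pot}

From now on, $E$ is uniformly perfect and $s\ge2$. The constants $c,C$ may depend on $D$, $E$, $\sigma$ and $\gamma$, but not on $s$. A dilation preserves $I$, $W$ and the law of $Z$, and changes $\Xi$ and $H$ by constants. So we assume that $\diam D\le1$. Let $\Omega\supset D$ be an open disc of radius $1$, and set
\[
r_0=\tfrac12\min\{\diam E,\dist(E,\partial D)\}.
\]

We use two classical facts. First, $v$ is subharmonic in $D$ with $\Delta v=2\pi\mu$, it satisfies $0\le v<I$, it tends to $I$ at $\partial D$, and it vanishes on $E$ outside a polar set \cite[Section II.5]{ST}. Second, for $x\in E$ and $r<\diam E$, the logarithmic capacity of $E\cap\overline{B(x,r)}$ is at least $cr$ \cite{Pom}.

The first lemma is a form of the boundary H\"older estimate. We include a short proof.

\begin{lemma}[Reverse doubling]\label{lem:reverse}
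There is $\kappa>0$ such that
\begin{equation}\label{eq:reverse}
\mu(B(x,r))\le C(r/R)^\kappa\mu(B(x,R))\qquad\text{for all }x\in\CC,\ 0<r\le R\le10.
\end{equation}
Moreover, $v$ is continuous, $v=0$ on $E$, and
\begin{equation}\label{eq:vmu}
v(y)\le C\mu(B(x,r))\qquad\text{for }x\in E,\ r\le r_0,\ |y-x|\le r/2.
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in E$, $r\le r_0$ and $B=B(x,r)$. Write $n(r)=\mu(B)$, and $m(r)$ for the mean of $v$ on $\partial B$. The Poisson--Jensen formula reads $v=P-G_B\mu$ in $B$, where $P$ is the Poisson integral of $v$ and $G_B$ is the Green function of $B$. By Harnack's inequality, $m(r)/3\le P\le3m(r)$ on $\overline{B(x,r/2)}$.

Let $\lambda$ be the logarithmic equilibrium measure of $E\cap\overline{B(x,r/2)}$. It does not charge polar sets, so $\lambda(v)=0$. Since $G_B(y,z)\le\log(2r/|y-z|)$, Frostman's theorem and the capacity bound give $G_B\lambda\le C$. Integrating the Poisson--Jensen formula against $\lambda$, we obtain
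\begin{equation}\label{eq:mn}
m(r)\le C_0\,n(r).
\end{equation}
As $v\le P$, this proves \eqref{eq:vmu}. Since $\mu$ has no atoms, it follows that $v(x)=0$ and that $v$ is continuous at $x$. Off $E$, the function $v$ is harmonic.

At the point $x$, the Poisson--Jensen formula now gives $m(r)=\int_0^rn(u)\dd u/u$. By \eqref{eq:mn}, $m(r)r^{-\kappa}$ is non-decreasing for $\kappa=1/C_0$. Thus, for $er\le R\le r_0$,
\[
n(r)\le m(er)\le(er/R)^\kappa m(R)\le C(r/R)^\kappa n(R).
\]

For general $x$ and $R\le10$, put $R'=r_0R/10$. The inequality \eqref{eq:reverse} is trivial unless $2er\le R'$ and $B(x,r)$ contains a point $x'\in E$. In that case it follows from the last display, because $B(x,r)\subset B(x',2r)$ and $B(x',R')\subset B(x,R)$.
\end{proof}

By its definition, $r_s$ is $1$-Lipschitz, and $\mu(B(x,r_s(x)))\le1/s<\mu(B(x,r))$ for all $r>r_s(x)$. Lemma~\ref{lem:reverse} gives $\mu(B(x,r))\le Cr^\kappa$ and
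\begin{equation}\label{eq:rs}
cs^{-1/\kappa}\le r_s\le2,\qquad c\,r_s\le r_{2s}\le r_s\qquad\text{on }\Omega.
\end{equation}

The second lemma says that resolving the plane down to the scale $r_s$ takes only $O(s)$ squares. For a half-open dyadic square $Q$ of side $\ell_Q$, let $3Q$ be the union of $Q$ and its eight neighbors. Fix a dyadic length $\ell_0\le r_0/10$. We only consider squares of side at most $\ell_0$. Call $Q$ \emph{heavy} if $\mu(Q)\ge1/(9s)$. Let $\cT$ consist of the heavy squares and of the squares of side $\ell_0$ that meet $E$.

Every $Q\in\cT$ meets $E$ and has $\ell_Q\ge cs^{-1/\kappa}$, so $\cT$ is finite. If $Q\in\cT$ and $\ell_Q<\ell_0$, then its parent $Q^-$ belongs to $\cT$. Put
\[
\varepsilon_Q=\big(1+s\mu(3Q)\big)^{-1/2}.
\]

\begin{lemma}[Counting]\label{lem:count}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $Q\in\cT$, $\sum_{Q'\in\cT,\,Q'\supseteq Q}\varepsilon_{Q'}\le C$.
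\item $\#\cT\le\sum_{Q\in\cT}\varepsilon_Q^{-1}\le Cs$.
\item Every $x\in E$ lies in $3Q$ for some $Q\in\cT$ with $c\,r_s(x)\le\ell_Q\le2r_s(x)$.
\item $\int_\Omega r_s(x)^{-2}\dd x\le Cs$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $Q$ is not heavy, the sum has one term. Let $Q$ be heavy, $y\in Q$ and $Q'\supsetneq Q$. Then $Q\subset B(y,2\ell_Q)\subset B(y,\ell_{Q'})\subset3Q'$. So \eqref{eq:reverse} gives $s\mu(3Q')\ge c(\ell_{Q'}/\ell_Q)^\kappa$, and the sum is bounded by a geometric series.

(b) The squares of side $\ell_0$ contribute at most $C\sqrt s$. In the rest of this step, sums run over heavy squares. Set
\[
S=\sum(s\mu(Q))^{1/2},\qquad S'=\sum\varepsilon_Q^{-1}.
\]
For heavy $Q$, let $\tilde Q$ be a square of largest mass among the nine that form $3Q$. Then $\tilde Q$ is heavy and $1+s\mu(3Q)\le18\,s\mu(\tilde Q)$. Each square occurs as $\tilde Q$ at most nine times, so $S'\le CS$. On the other hand, by the Cauchy--Schwarz inequality,
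\[
S^2\le S'\sum s\mu(Q)\varepsilon_Q=S'\,s\int\sum_{Q\ni y}\varepsilon_Q\ \mu(\mathrm dy)\le Cs\,S'.
\]
In the last step we applied (a) to the smallest heavy square containing $y$. The two inequalities give $S'\le Cs$.

(c) and (d). Let $x\in\Omega$ with $r_s(x)<\ell_0$, and choose a dyadic $\ell$ with $\ell/2\le r_s(x)<\ell$. Then $\ell\le\ell_0$ and $\mu(B(x,\ell))>1/s$. So one of the nine squares of side $\ell$ around $x$ is heavy, and $x\in3Q$ for that square $Q$. If $x\in E$ and $r_s(x)\ge\ell_0$, take the square of side $\ell_0$ containing $x$. This proves (c). It also shows that $r_s^{-2}\le\ell_0^{-2}+4\sum_{Q\in\cT}\ell_Q^{-2}\Ind_{3Q}$ on $\Omega$, so (d) follows from (b).
\end{proof}

Fix $\chi\in C_c^\infty(D)$ equal to $1$ on the compact set $\{v\le I/2\}$, which contains $E$. Let $\psi$ be Lipschitz on $\Omega$ with mean $\bar\psi$. By the Poincar\'e inequality and Lemma~\ref{lem:count}(d),
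\begin{equation}\label{eq:dirichlet}
|\nabla\psi|\le L/r_s\ \text{ a.e.}\quad\Longrightarrow\quad\|\chi(\psi-\bar\psi)\|_\nabla^2\le CL^2s.
\end{equation}

\section{Upper bound via a balayage argument}\label{sec:upper}

In Sections~\ref{sec:upper}--\ref{sec:main}, Assumption~\ref{ass} is in force, and we write
\[
\Lambda(s)=\log\E[Z^{-s}],\qquad \zeta=\alpha+\gamma^2/2.
\]
To treat both cases at once, we denote by $\theta_s\ge e$ a quantity that may change from line to line, and that is \emph{bounded under (i) and equal to $s^{o(1)}$ under (ii)}.

Fix $\alpha_0\in(\gamma^2/2,\alpha)$. For any fixed $c>0$, all $x\in E$ and all $cs^{-1/\kappa}\le\rho\le5$,
\begin{equation}\label{eq:sigma}
\sigma(B(x,2\rho))\le\theta_s\,\sigma(B(x,\rho)),\qquad\sigma(B(x,u\rho))\le\theta_su^{\alpha_0}\sigma(B(x,\rho))\quad(0<u\le1).
\end{equation}
Under (i) this is immediate. Under (ii) it follows from the bounds $C_\varepsilon^{-1}r^{\alpha+\varepsilon}\le\sigma(B(x,r))\le C_\varepsilon r^{\alpha-\varepsilon}$, valid for $r\le10$ and every $\varepsilon>0$. Together with \eqref{eq:rs}, the assumption also gives
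\begin{equation}\label{eq:Xislow}
\Xi(s)=O(\log s),\qquad\sup_{s\le s'\le2s}|\Xi(s')-\Xi(s)|\le\log\theta_s,
\end{equation}
and, under (ii),
\begin{equation}\label{eq:XiH}
\Xi(s)=\zeta H(s)-\log s+o(\log s).
\end{equation}

\begin{proposition}\label{prop:upper}
We have $\Lambda(s)\le\gamma^2Is^2/2+s\,\Xi(s)+s\log\theta_s$.
\end{proposition}

We first construct the discs. Let $\tau=r_0/20\le1/40$ and $\rho(x)=\tau r_s(x)$. Choose a maximal family of points $x_i\in\supp\mu$ such that the closed discs of center $x_i$ and radius $\rho_i=\rho(x_i)$ are disjoint. It is finite by \eqref{eq:rs}. Set
\[
B_i'=B(x_i,\rho_i/2),\qquad B_i=B(x_i,\rho_i),\qquad B_i^*=B(x_i,3\rho_i)\subset D.
\]
For $y\in\supp\mu$, maximality gives an index $i$ with $|y-x_i|\le\rho(y)+\rho_i\le2\rho_i+\tau|y-x_i|$. Hence the discs $B_i^*$ cover $\supp\mu$. On $B_i^*$ we have $\rho_i/2\le\rho\le2\rho_i$. As the $B_i$ are disjoint, a comparison of areas shows that each point lies in a bounded number of the $B_i^*$.

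Partition $\supp\mu$ into Borel sets $E_i\subset B_i^*$. Let $\mu_i$ be the restriction of $\mu$ to $E_i$, and let $p_i=\mu(E_i)$. Then $\sum_ip_i=1$. Since $B_i^*\subset B(x_i,r_s(x_i))$, we also have $p_i\le1/s$.

\begin{lemma}[Energy estimate]\label{lem:energy}
For each $i$, let $\hat\nu_i$ be a probability measure on $\partial B_i$ whose density with respect to the uniform law is at most $3$. Then $\hat\nu=\sum_ip_i\hat\nu_i$ satisfies $G(\hat\nu,\hat\nu)\le I+C/s$.
\end{lemma}

\begin{proof}
Since $U\le I$, we have $G(\mu,\hat\nu-\mu)=\hat\nu(U)-I\le0$. So it is enough to show that $G(\hat\nu-\mu,\hat\nu-\mu)\le C/s$.

Let $f\in C_c^\infty(D)$, and let $f_i$ be its mean on $B_i^*$. For $y,y'\in B_i^*$,
\[
|f(y)-f_i|\le C\int_{B_i^*}\frac{|\nabla f(z)|}{|y-z|}\dd z,\qquad\int_{B_i^*}\frac{\mathrm dz}{|y-z||y'-z|}\le C\log\frac{20\rho_i}{|y-y'|}.
\]
The first inequality is \cite[Lemma 7.16]{GT}. By the Cauchy--Schwarz inequality, every positive measure $\lambda$ on $B_i^*$ therefore satisfies
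\begin{equation}\label{eq:trace}
|\lambda(f-f_i)|^2\le C\int_{B_i^*}|\nabla f|^2\ \iint\log\frac{20\rho_i}{|y-y'|}\,\lambda(\mathrm dy)\lambda(\mathrm dy').
\end{equation}
For $\lambda=p_i\hat\nu_i$, the double integral is at most $Cp_i^2\le Cp_i/s$. For $y\in B_i^*$, the disc $B(y,20\rho_i)$ is contained in $B(x_i,r_s(x_i))$, so \eqref{eq:reverse} gives
\[
\int\log\frac{20\rho_i}{|y-y'|}\,\mu_i(\mathrm dy')\le\int_0^{20\rho_i}\mu(B(y,u))\frac{\mathrm du}u\le\frac Cs.
\]
Hence the double integral is at most $Cp_i/s$ for $\lambda=\mu_i$ as well. The measures $p_i\hat\nu_i$ and $\mu_i$ have the same mass. Using \eqref{eq:trace}, the Cauchy--Schwarz inequality and the bounded overlap, we get
\[
|(\hat\nu-\mu)(f)|\le C\sum_i\Big(\frac{p_i}s\int_{B_i^*}|\nabla f|^2\Big)^{1/2}\le Cs^{-1/2}\|f\|_\nabla.
\]
This is the required bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
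By the Markov property, $X=\varphi+\sum_iX_i$. Here $X_i$ is a Dirichlet GFF in $B_i$, the field $\varphi$ is harmonic in each $B_i$, and all these fields are independent. Let $M_i$ be the chaos of $X_i$ with base measure $\sigma|_{B_i'}$, and let $Y_i$ be its total mass.

Map $B_i$ affinely onto the unit disc and normalize $\sigma|_{B_i'}$. A disc of radius $u\rho_i$, with $u\le1/2$, that meets $E\cap B_i'$ at a point $y$ is contained in $B(y,2u\rho_i)$. By \eqref{eq:sigma}, its measure is at most $\theta_su^{\alpha_0}\sigma(B_i')$. So Proposition~\ref{prop:init} applies with $K=\theta_s$, and
\begin{equation}\label{eq:local}
\E[Y_i^{-1}]\le\theta_s/\sigma(B_i').
\end{equation}
In particular, the local Gibbs measure $\nu_i=M_i/Y_i$ is well defined.

On $B_i'$, we have $M=e^{\gamma\varphi-\gamma^2\E[\varphi^2]/2}M_i$ and $\E[\varphi^2]=\log(1/\rho_i)+O(1)$. Jensen's inequality gives $M(B_i')\ge c\rho_i^{\gamma^2/2}Y_ie^{\gamma\nu_i(\varphi)}$. Since $sp_i\le1$, the inequality of arithmetic and geometric means yields
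\begin{equation}\label{eq:amgm}
Z\ge s\sum_ip_iM(B_i')\ge cs\prod_i\big(\rho_i^{\gamma^2/2}Y_i\big)^{p_i}\exp\Big(\gamma\sum_ip_i\nu_i(\varphi)\Big).
\end{equation}

Let $\hat\nu_i$ be the balayage of $\nu_i$ onto $\partial B_i$, that is, the exit law from $B_i$ of Brownian motion started from $\nu_i$. Its density is at most $3$, because $\nu_i$ is carried by $B_i'$. For $x\in B_i$, the value $\varphi(x)$ is the integral of $X$ against the exit law from $x$. Thus, conditionally on the fields $X_i$, the variable $\sum_ip_i\nu_i(\varphi)$ is centered Gaussian with variance $G(\hat\nu,\hat\nu)$. By Lemma~\ref{lem:energy}, this variance is at most $I+C/s$.

Raise \eqref{eq:amgm} to the power $-s$, and integrate first over $\varphi$ and then over the $X_i$. As $sp_i\le1$, we have $\E[Y_i^{-sp_i}]\le\E[Y_i^{-1}]^{sp_i}$. With \eqref{eq:local}, this gives
\[
\Lambda(s)\le\frac{\gamma^2I}2s^2-s\sum_ip_i\log\big(s\,\sigma(B_i')\rho_i^{\gamma^2/2}\big)+s\log\theta_s.
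\]
Finally, let $y\in E_i$. Then $r_s(y)\le2\rho_i/\tau$ and $B(y,r_s(y))\subset B(x_i,2\rho_i/\tau)$. A bounded number of applications of \eqref{eq:sigma} gives
\[
\sigma(B(y,r_s(y)))\,r_s(y)^{\gamma^2/2}\le\theta_s\,\sigma(B_i')\rho_i^{\gamma^2/2}.
\]
Taking logarithms, integrating against $\mu_i$ and summing over $i$ completes the proof.
\end{proof}

\section{Lower bound via a pinning argument}\label{sec:lower}

We now prove the matching bound.

\begin{proposition}\label{prop:lower}
We have $\Lambda(s)\ge\gamma^2Is^2/2+s\,\Xi(s)-s\log\theta_s$.
\end{proposition}

The following lemma suppresses the fluctuations above the scale $r_s$.

\begin{lemma}[Pinning]\label{lem:pin}
There is an event $\cA$, invariant under $X\mapsto-X$, such that $\PP(\cA)\ge e^{-Cs}$ and, for every Borel function $f\ge0$,
\[
\E[M(f)\mid\cA]\le C\int f\,r_s^{\gamma^2/2}\dd\sigma.
\]
\end{lemma}

\begin{proof}
For $Q\in\cT$, let $\xi_Q$ be the average of $X$ on the circle of radius $3\ell_Q$ around the center of $Q$. Set $\xi_{Q^-}=0$ when $\ell_Q=\ell_0$. The circle of $Q$ surrounds $3Q$ and lies inside the circle of its parent. All these circles stay within distance $r_0$ of $E$, where $G(x,y)+\log|x-y|$ is bounded. Writing $b_Q(x)=\Cov(\xi_Q,X(x))$, we obtain $\Var(\xi_Q-\xi_{Q^-})\le C$ and
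\begin{equation}\label{eq:cov}
\Var\xi_Q=\log\frac1{\ell_Q}+O(1),\qquad b_Q(x)=\log\frac1{\ell_Q}+O(1)\quad\text{for }x\in3Q.
\end{equation}
Define
\[
\cA=\{\forall Q\in\cT:|\xi_Q-\xi_{Q^-}|\le\varepsilon_Q\}=\{\xi\in\cK\},
\]
where $\cK\subset\R^\cT$ is the symmetric convex set given by these inequalities. By \v Sid\'ak's inequality and Lemma~\ref{lem:count}(b),
\[
\PP(\cA)\ge\prod_{Q\in\cT}c\,\varepsilon_Q\ge e^{-Cs}.
\]
By Lemma~\ref{lem:count}(a), all coordinates of points of $\cK$ are bounded by a constant.

Formula \eqref{eq:girsanov} gives $\E[M(f)\Ind_\cA]=\int f(x)\,\PP(\xi+\gamma b(x)\in\cK)\,\sigma(\mathrm dx)$. Fix $x\in E$, and take $Q$ as in Lemma~\ref{lem:count}(c). On the event $\{\xi+\gamma b(x)\in\cK\}$, we have $\xi_Q+\gamma b_Q(x)\le C$. Therefore
\begin{align*}
\PP(\xi+\gamma b(x)\in\cK)&\le Ce^{-\gamma^2b_Q(x)}\,\E\big[e^{-\gamma\xi_Q}\Ind_{\xi+\gamma b(x)\in\cK}\big]\\
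&=Ce^{-\gamma^2b_Q(x)+\frac{\gamma^2}2\Var\xi_Q}\,\PP\big(\xi+\gamma b(x)-\gamma\Cov(\xi,\xi_Q)\in\cK\big)\\
&\le C\ell_Q^{\gamma^2/2}\,\PP(\cA).
\end{align*}
The equality is an exponential tilting. The last line uses \eqref{eq:cov} and Anderson's inequality. Since $\ell_Q\le2r_s(x)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\psi$ be Lipschitz on $\Omega$ with $|\nabla\psi|\le C/r_s$. We claim that
\begin{equation}\label{eq:var}
\Lambda(s)\ge\frac{\gamma^2I}2s^2+s\mu(\psi)-s\log\int e^\psi r_s^{\gamma^2/2}\dd\sigma-Cs.
\end{equation}
The right-hand side is unchanged when a constant is added to $\psi$, so we assume that $\bar\psi=0$. Let $h=-s\gamma U+\chi\psi/\gamma$. On $E$, we have $\gamma h=-s\gamma^2I+\psi$. By \eqref{eq:dirichlet},
\[
\|h\|_\nabla^2=s^2\gamma^2I-2s\mu(\psi)+\gamma^{-2}\|\chi\psi\|_\nabla^2\le s^2\gamma^2I-2s\mu(\psi)+Cs.
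\]
The Cameron--Martin formula gives
\[
\E[Z^{-s}]=\E\Big[M(e^{\gamma h})^{-s}\,e^{-\langle X,h\rangle_\nabla-\|h\|_\nabla^2/2}\Big].
\]
By symmetry, $\E[\langle X,h\rangle_\nabla\mid\cA]=0$. Restricting to $\cA$ and applying Jensen's inequality twice, we get
\[
\Lambda(s)\ge\log\PP(\cA)+s^2\gamma^2I-s\log\E[M(e^\psi)\mid\cA]-\tfrac12\|h\|_\nabla^2.
\]
Now \eqref{eq:var} follows from Lemma~\ref{lem:pin}. It remains to choose $\psi$.

\medskip\noindent\textbf{Case 1: Assumption~\ref{ass}(i).} For $x\in\Omega$, let
\[
w(x)=\int\Big(3-\frac{|x-y|}{r_s(x)}\Big)_+\sigma(\mathrm dy).
\]
There is $x'\in E$ with $|x-x'|\le r_s(x)$. So $w(x)\ge\sigma(B(x',r_s(x)))$, and doubling gives $w(x)\asymp\sigma(B(x,4r_s(x)))$. Since $r_s$ is $1$-Lipschitz, we have almost everywhere
\[
|\nabla w(x)|\le\frac{4\,\sigma(B(x,4r_s(x)))}{r_s(x)}\le\frac{Cw(x)}{r_s(x)}.
\]
Thus $\psi=-\log(w\,r_s^{\gamma^2/2})$ is admissible in \eqref{eq:var}. On $E$, we have $w(x)\asymp\sigma(B(x,r_s(x)))$, so $\mu(\psi)=\Xi(s)+\log s+O(1)$. For $x\in E$ and $Q$ as in Lemma~\ref{lem:count}(c), doubling also gives $w(x)\ge c\,\sigma(3Q)$. The points assigned to a given square $Q$ lie in $3Q$, and so
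\[
\int e^\psi r_s^{\gamma^2/2}\dd\sigma=\int\frac{\mathrm d\sigma}w\le C\,\#\cT\le Cs.
\]

\noindent\textbf{Case 2: Assumption~\ref{ass}(ii).} Take $\psi=-\zeta\log r_s$. By \eqref{eq:XiH}, $\mu(\psi)=\Xi(s)+\log s+o(\log s)$. Each $Q\in\cT$ meets $E$ and has $\ell_Q\ge cs^{-1/\kappa}$, so $\sigma(3Q)\le\theta_s\ell_Q^\alpha$. By Lemma~\ref{lem:count},
\[
\int e^\psi r_s^{\gamma^2/2}\dd\sigma=\int r_s^{-\alpha}\dd\sigma\le C\sum_{Q\in\cT}\ell_Q^{-\alpha}\sigma(3Q)\le\theta_s\,s.
\]

In both cases, \eqref{eq:var} gives the proposition.
\end{proof}

\begin{remark}
Without some lower bound on $\sigma$, the correction need not be $O(s\log s)$. Let $E$ be a closed disc, let $d$ be the distance to $\partial E$, and let $\sigma=e^{-1/d}\Ind_E\dd x$. Repeat the proof of \eqref{eq:var} without pinning, with $h=-s\gamma U+\psi/\gamma$ and $\psi=L(1-Ld)_+$ for large $L$. Then $\mu(\psi)=L$, $\sigma(e^\psi)\le C$ and $\|\psi\|_\nabla^2\le CL^3$. The choice $L=c\sqrt s$ gives $\Lambda(s)\ge\gamma^2Is^2/2+c's^{3/2}$ for large $s$.
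\end{remark}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:cond}}\label{sec:main}

Write $a=\gamma^2I$. In \eqref{eq:Zn}, choose $e_1=U/\sqrt I$. This function is constant on $E$, and $g_1=X(\mu)/\sqrt I$. Hence
\begin{equation}\label{eq:split}
Z=e^{\gamma X(\mu)}\tilde Z,
\end{equation}
where $\tilde Z$ is a function of $(g_k)_{k\ge2}$ and is independent of $X(\mu)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:upper} and~\ref{prop:lower} give
\begin{equation}\label{eq:Lambda}
\Lambda(s)=as^2/2+s\,\Xi(s)+O(s\log\theta_s),
\end{equation}
which is \eqref{eq:moments} in both cases. In particular, $Z>0$ almost surely.

Let $T(t)=-\log\PP(Z\le e^{-t})$. By \eqref{eq:split}, the non-decreasing function $T$ is finite and continuous on $\R$. Since $\log\Phi$ is concave and increasing, Ehrhard's inequality shows that the distribution function of $\log Z_n$ is log-concave. Letting $n\to\infty$, we see that $T$ is convex.

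Let $T^*(s)=\sup_t(st-T(t))$. Markov's inequality gives $T^*(s)\le\Lambda(s)$. Conversely, with $u=s-1/s$,
\[
e^{\Lambda(u)}\le1+u\int_0^\infty e^{ut-T(t)}\dd t\le1+s^2e^{T^*(s)}.
\]
Since $\Lambda$ is convex, $\Lambda(s)-\Lambda(u)\le(\Lambda(2s)-\Lambda(s))/s^2\le C$. Therefore
\begin{equation}\label{eq:dual}
T^*(s)=\Lambda(s)+O(\log s)\qquad\text{as }s\to\infty.
\end{equation}

Let $s_t\ge0$ be a subgradient of $T$ at $t$. By convex duality,
\begin{equation}\label{eq:st}
T(t)=\max_{s\ge0}\big(st-T^*(s)\big)=s_tt-T^*(s_t).
\end{equation}
We have $T^*\ge-T(0)$ and $T^*(s)=(1+o(1))as^2/2$. Comparing $s_t$ with $s=t/a$ in \eqref{eq:st}, we find that $s_t/t\to1/a$. So for large $t$, the maximum may be restricted to $s\in[t/(2a),2t/a]$. On this interval, \eqref{eq:Xislow}, \eqref{eq:Lambda} and \eqref{eq:dual} give
\[
st-T^*(s)=s\big(t-\Xi(t)\big)-as^2/2+O(t\log\theta_t).
\]
The quadratic part is maximal at $s=(t-\Xi(t))/a$, which lies in the interval. This proves \eqref{eq:tail} in both cases.
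\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
By uniform approximation, we may assume that $f\in C_c^\infty(D)$. Subtracting $\mu(f)\chi$, we may assume that $\mu(f)=0$. Since $f$ can be replaced by $-f$, it is enough to consider the event $\{M(f)\le-\eta Z\}$.

Fix $\lambda>0$ with $\lambda\|f\|_\infty\le1$ and $\lambda\|f\|_\infty^2\le\eta/2$. Since $e^{\lambda f}\le1+\lambda f+\lambda^2f^2$, we have $M(e^{\lambda f})\le e^{-\lambda\eta/2}Z$ on this event. By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP\big(M(f)\le-\eta Z,\ Z\le e^{-t}\big)\le e^{-s(t+\lambda\eta/2)}\,\E\big[M(e^{\lambda f})^{-s}\big].
\end{equation}

Let $h=\lambda f/\gamma$. As $\langle h,U\rangle_\nabla=\mu(h)=0$, the pair $(\tilde Z,\langle X,h\rangle_\nabla)$ is independent of $X(\mu)$. Let $\tilde\Lambda(s)=\log\E[\tilde Z^{-s}]=\Lambda(s)-as^2/2$. The Cameron--Martin formula and H\"older's inequality with exponent $p=1+s^{-1/2}$ give
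\[
\E\big[M(e^{\lambda f})^{-s}\big]=e^{as^2/2}\,\E\Big[\tilde Z^{-s}e^{\langle X,h\rangle_\nabla-\|h\|_\nabla^2/2}\Big]\le\exp\Big(\frac{as^2}2+\frac{\tilde\Lambda(s+\sqrt s)}p+\frac{\sqrt s}2\|h\|_\nabla^2\Big).
\]
The function $\tilde\Lambda$ is convex, and $\tilde\Lambda(s)=O(s\log s)$ by \eqref{eq:Lambda}. Hence
\[
\tilde\Lambda(s+\sqrt s)-\tilde\Lambda(s)\le\frac{\tilde\Lambda(2s)-\tilde\Lambda(s)}{\sqrt s}\le C\sqrt s\log s,
\]
and so $\log\E[M(e^{\lambda f})^{-s}]\le\Lambda(s)+C\sqrt s\log s$, where $C$ may now depend on $f$ and $\eta$.

Take $s=s_t$ in \eqref{eq:markov}. By \eqref{eq:dual} and \eqref{eq:st}, its right-hand side is at most
\[
\exp\big(-T(t)-\lambda\eta s_t/2+C\sqrt{s_t}\log s_t\big).
\]
Since $s_t/t\to1/a$, the theorem follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:entropy} and Corollary~\ref{cor}}\label{sec:entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
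The function $v$ is harmonic in $\{v>0\}$. It is not constant on any component of this set, since its boundary values there are $0$ or $I$. So the $c_j$ are isolated zeros of the holomorphic function $\partial v/\partial z$. There are none near $\partial D$, as one sees by mapping $D$ conformally onto a disc and using Schwarz reflection and Hopf's lemma. Thus $\{v\ge t\}$ contains finitely many $c_j$ for each $t>0$.

For a regular value $t\in(0,I)$, let $\mu_t$ be the measure on $\Gamma_t=\{v=t\}$ with density $|\nabla v|/2\pi$ with respect to arc length. It is a probability measure, and its Green potential is $\min(U,I-t)$. Consequently,
\begin{equation}\label{eq:level}
G(\mu-\mu_t,\mu-\mu_t)=I-2(I-t)+(I-t)=t.
\end{equation}

Put $J(t)=\mu_t(\log|\nabla v|)$, and fix a regular value $t_1\in(I/2,I)$. We have $\Delta\log|\nabla v|=2\pi\sum_j\delta_{c_j}$. For regular $t\le I/2$, apply Green's identity to $v-t$ and $\log|\nabla v|$ on $\{t<v<t_1\}$. With $\partial_n$ the outward normal derivative, it reads
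\[
\sum_{j:\,t<v(c_j)<t_1}\big(v(c_j)-t\big)=J(t)-J(t_1)+\frac{t_1-t}{2\pi}\int_{\Gamma_{t_1}}\partial_n\log|\nabla v|.
\]
Therefore, uniformly in regular $t\le I/2$,
\begin{equation}\label{eq:green}
J(t)=W(t)+O(1).
\end{equation}

Now let $s\ge4/I$. For regular $t\in[1/s,2/s]$, we apply \eqref{eq:level} and \eqref{eq:dirichlet} with $\psi=\log r_s$. This gives
\begin{equation}\label{eq:move}
|\mu(\log r_s)-\mu_t(\log r_s)|\le\sqrt t\,\|\chi(\psi-\bar\psi)\|_\nabla\le C.
\end{equation}

Next, we claim that the function $F=s\,r_s|\nabla v|$ is bounded by a constant on $V=\{1/s\le v\le2/s\}$. Let $z\in V$ and $d=\dist(z,E)$. The point $z$ lies in the compact set $\{v\le I/2\}$, so $v$ is non-negative and harmonic in $B(z,cd)$. Hence $|\nabla v(z)|\le C/(sd)$, and it is enough to show that $r_s(z)\le Cd$. This is clear if $d>r_0/2$ or $r_s(z)<3d$. Otherwise, \eqref{eq:vmu} at a nearest point of $E$ and \eqref{eq:reverse} give
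\[
\frac1s\le v(z)\le C\mu(B(z,3d))\le\frac Cs\Big(\frac{d}{r_s(z)}\Big)^\kappa,
\]
which proves the claim.

By the claim, $F^2|\log F|$ is bounded on $V$. The coarea formula and Lemma~\ref{lem:count}(d) yield
\begin{equation}\label{eq:coarea}
s\int_{1/s}^{2/s}\mu_t(|\log F|)\dd t=\frac s{2\pi}\int_V|\nabla v|^2|\log F|\dd x=\frac1{2\pi s}\int_V\frac{F^2|\log F|}{r_s^2}\dd x\le C.
\end{equation}

Integrate the identity $\log(1/r_s)=\log s+\log|\nabla v|-\log F$ against $\mu_t$, and average over $t\in[1/s,2/s]$. By \eqref{eq:green}, \eqref{eq:move} and \eqref{eq:coarea},
\[
H(s)=\log s+\overline W(s)+O(1),\qquad\text{where }\ \overline W(s)=s\int_{1/s}^{2/s}W(t)\dd t.
\]
Since $W$ is non-increasing, $\overline W(s)\le W(1/s)\le\overline W(2s)$. By \eqref{eq:rs}, $H(2s)-H(s)=O(1)$, so $\overline W(2s)-\overline W(s)=O(1)$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
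If $\sigma$ is $\alpha$-Ahlfors regular, \eqref{eq:Xi} gives $\Xi(s)=\zeta H(s)-\log s+O(1)$. Under Assumption~\ref{ass}(ii), we have \eqref{eq:XiH} instead. In both cases, \eqref{eq:widom} with the stated error follows from Theorem~\ref{thm:entropy}.

For (a), note that $W(1/s)$ is non-negative and increases to $\sum_jv(c_j)$. Suppose that $E$ is connected, and let $\hat E$ be the union of $E$ and the bounded components of $\CC\setminus E$. Then $\{v>0\}=D\setminus\hat E$ is doubly connected. On this set, $v$ is an affine function of $\log|\phi|$, where $\phi$ is a conformal map onto an annulus. So $v$ has no critical point there.

For (b), we have $\delta\ge\kappa>0$ by Lemma~\ref{lem:reverse}. The inequalities $\mu(B(x,r_s(x)))\le1/s<\mu(B(x,2r_s(x)))$ show that $\log(1/r_s(x))/\log s\to1/\delta$ for $\mu$-almost every $x$. This ratio is bounded by \eqref{eq:rs}, and so $H(s)/\log s\to1/\delta$.
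\end{proof}

\end{document}
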